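# Bahadur efficiency of the empirical likelihood test for community structure in networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan, Hossain and Shang proposed two tests for community structure in weighted networks: the Weighted Signed-Triangle (WST) test and the empirical likelihood (EL) test. Their simulations favor the EL test. We ask whether this advantage remains when both tests are calibrated to the same true level. For sparse networks with nonnegative weights, we derive the exact large deviation rates of both statistics over a nonparametric null class. The ranking reverses at an explicit average degree of order $\log n/(\log\log n)^{2/3}$. Below it, the one-sided EL test is strictly more Bahadur efficient at every assortative alternative. Above it, the WST test is more efficient, by a factor that tends to infinity as the degree grows. The EL test also has efficiency zero in dense networks with unbounded sub-Gaussian weights. In the sparse case, discarding triangles that share an edge repairs the EL test and makes it better than the WST test on both sides of the threshold.

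## 1. Introduction

Many networks carry a weight on each edge, such as a number of joint papers or a volume of trade. Before dividing such a network into communities, one should test whether it has any. For unweighted networks there are tests based on eigenvalues [2] and on subgraph counts [6, 12].

For weighted networks, Yuan, Hossain and Shang [21] studied two functions of the signed triangles of [12]. The WST statistic is their self-normalized sum, and the EL statistic is the empirical likelihood ratio [16] for their mean. The two tests have the same first-order null behavior. In the simulations of [21] the EL test is slightly more powerful, but the theory there does not separate them.

Tests that agree to first order can be compared by Bahadur efficiency [1], that is, by how fast their exact p-values decay under a fixed alternative. For independent data, large deviations of Student's statistic are studied in [13, 18]. Empirical likelihood is optimal in a large deviation sense [14], subject to the qualifications in [15]. This suggests that the EL test should never lose.

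Triangles, however, are dependent. An excess of triangles in an Erdős–Rényi graph comes from disjoint triangles when the average degree is much smaller than $\log n$, and from a localized structure such as a clique when it is much larger [7]. The bounded degree case is treated in [5]. These works concern the unweighted count. To our knowledge, large deviations of the WST and EL statistics have not been studied.

We show that the two tests react differently to a clique. Self-normalization caps the contribution of a triangle, however heavy it is. Empirical likelihood rewards a heavy triangle by the logarithm of its weight. Hence EL makes better use of disjoint triangles, but it is more easily misled by a small heavy clique. We compute both effects with sharp constants and find where they cross.

Section 2 states the results, Section 3 gives an example, and Section 4 contains the proofs.

**Notation.** We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n=\Theta(b_n)$ if the ratio stays between positive constants. The letters $c,C$ denote positive constants that may change from line to line. We use $\sigma=\{i,j,k\}$ for a triple of distinct nodes, and $\sum_\sigma$ runs over all triples. We set $\log u=-\infty$ for $u\le0$.

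## 2. Main results

We use the model of [21] with nonnegative weights and with the scale parameter $\theta$ absorbed into the degree parameters. Since we study exponentially small probabilities, we replace its moment condition by a tail condition.

**Definition 2.1.** Fix $K>1$, $\gamma>0$ and an integer $k_0\ge2$. Let $Z_1,\dots,Z_n$ be independent and uniform on $\{1,\dots,k_0\}$. The symmetric matrix $A$ has zero diagonal and entries $A_{ij}=\xi_{ij}B_{ij}$. The $\xi_{ij}$, $i<j$, are independent Bernoulli variables with mean $p=p_n$, independent of $(Z,B)$. Given $Z$, the $B_{ij}\ge0$ are independent, the law of $B_{ij}$ depends on $Z$ only through $(Z_i,Z_j)$, and
$$\mathbb E[B_{ij}\mid Z]=w_iw_j\{1+\tau(k_0I[Z_i=Z_j]-1)\},\qquad \mathbb E\big[e^{(B_{ij}/K)^\gamma}\mid Z\big]\le3,$$
where $K^{-1}\le w_i\le K$.

We test $H_0:\tau=0$ against $H_1:\tau>0$. Under $H_0$ we may condition on $Z$. So let $\mathcal P_n$ be the class of all null laws with edge probability $p$ and independent $B_{ij}$. Put
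$$D=np,\qquad m=\binom n3p^3,\qquad L=\log(1/p).$$
Except in Theorem 2.6, we assume the sparsity condition
$$D\to\infty,\qquad D\le n^{\gamma/(100+100\gamma)}.\tag{S}$$

Let $d_i=\sum_jA_{ij}$, $d=\sum_id_i$ and $b_i=d_i/\sqrt d$, with $0/0=0$. Define
$$T_\sigma=(A_{ij}-b_ib_j)(A_{jk}-b_jb_k)(A_{ki}-b_kb_i),$$
$$\mathcal T_n=\frac{\sum_\sigma T_\sigma}{(\sum_\sigma T_\sigma^2)^{1/2}},\qquad \ell_n=\sup_{\lambda\ge0}\sum_\sigma\log(1+\lambda T_\sigma).$$
Here $\mathcal T_n$ is the WST statistic. If $\mathcal R_n$ is the empirical likelihood ratio of [21], then $-\log\mathcal R_n$ is the same supremum taken over $\lambda\in\mathbb R$ [16]. Thus $\ell_n$ is the one-sided EL statistic: it equals $-\log\mathcal R_n$ if $\sum_\sigma T_\sigma\ge0$, and zero otherwise.

Under a fixed alternative in the sparse case, $\ell_n$ and $\mathcal T_n^2$ are of order $m$. The sizes on this scale are
$$\alpha_n^E(x)=\sup_{\mathcal P_n}\mathbb P(\ell_n\ge mx),\qquad \alpha_n^W(t)=\sup_{\mathcal P_n}\mathbb P(\mathcal T_n\ge t\sqrt m).$$
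The chi-square and normal approximations predict the exponents $mx$ and $mt^2/2$.

**Theorem 2.2.** *Assume (S) and fix $x>0$. Then*
$$-\log\alpha_n^E(x)\sim\Psi_n(x):=\min\Big\{mx,\ \frac12\Big(\frac{\gamma x}{3\log\log n}\Big)^{2/3}D^2L\Big\}.$$
*Every sequence of null laws satisfies $\mathbb P(\ell_n\ge mx)\ge e^{-mx-o(m)}$. Every sequence of null laws with*
$$\min_{i<j}\mathbb P(B_{ij}\ge u)\ge e^{-Cu^\gamma}\quad\text{for all }u\ge C\tag{1}$$
*satisfies $-\log\mathbb P(\ell_n\ge mx)\sim\Psi_n(x)$.*

As long as the first term is the minimum, the chi-square exponent is therefore correct for every null law, whatever the distribution of the weights.

For $t\ge0$, let $\nu=\nu(t)\ge1$ solve $\nu-1=t\sqrt\nu$, and put $z=1-1/\nu$. Define
$$J(t)=\nu\log\nu-\nu+1=t^2\Big(\frac12+\frac z3+\frac{z^2}4+\cdots\Big).\tag{2}$$

**Theorem 2.3.** *Assume (S) and fix $t>0$. Then*
$$-\log\alpha_n^W(t)\sim\Phi_n(t):=\min_{0\le\kappa\le t^2}\Big\{mJ\big(\sqrt{t^2-\kappa}\big)+\frac12\kappa^{2/3}D^2L\Big\}.$$

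If $D=o(\log n)$, then $\Phi_n(t)\sim mJ(t)$, so by (2) the normal approximation is conservative. If $D/\log n\to\infty$, then $\Phi_n(t)\sim t^{4/3}D^2L/2$. In general $\Phi_n(t)=\Theta(\min\{m,D^2L\})$.

Next we compare the exact p-values $\mathrm{pv}_n^E=\alpha_n^E(\ell_n/m)$ and $\mathrm{pv}_n^W=\alpha_n^W(\mathcal T_n/\sqrt m)$. We consider the following alternatives.

**(A)** The parameter $\tau\in(0,1]$ is fixed, and the law of $B_{ij}B_{jk}B_{ki}$ at a uniformly random triple converges weakly to the law of a random variable $Y$.

Under (A), put
$$a=\frac{\mathbb EY}{1+(k_0-1)\tau^3},\qquad t_*=\frac{\mathbb EY-a}{\sqrt{\mathbb EY^2}},\qquad x_*=\max_{\lambda\ge0}\{\mathbb E\log(1+\lambda Y)-\lambda a\}.$$

**Theorem 2.4.** *Assume (S) and (A), and suppose $D(\log\log n)^{2/3}/\log n\to\beta\in[0,\infty]$. Then $x_*>J(t_*)$, and in probability*
$$\frac{\log\mathrm{pv}_n^E}{\log\mathrm{pv}_n^W}\longrightarrow\min\Big\{\frac{x_*}{J(t_*)},\ \frac{\beta_*}\beta\Big\},\qquad \beta_*=\frac{(3\gamma^2x_*^2)^{1/3}}{J(t_*)}.$$

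The limit is the Bahadur efficiency of the EL test relative to the WST test. It exceeds one for $\beta<\beta_*$, is less than one for $\beta>\beta_*$, and is zero for $\beta=\infty$. Thus for $\beta<\beta_*$ there are true levels at which the power of the EL test tends to one and that of the WST test tends to zero. For $\beta>\beta_*$ the roles are exchanged.

The efficiency zero is not an effect of taking the worst null law. By the last part of Theorem 2.2, it persists if $\mathcal P_n$ is replaced by any single null sequence satisfying (1).

The tests in [21] are two-sided. Define $\bar\alpha_n^E,\bar\alpha_n^W,\overline{\mathrm{pv}}_n^E,\overline{\mathrm{pv}}_n^W$ as above, with $-\log\mathcal R_n$ and $|\mathcal T_n|$ in place of $\ell_n$ and $\mathcal T_n$.

**Theorem 2.5.** *Make the assumptions of Theorem 2.4. If $\beta<\beta_*$, then $\overline{\mathrm{pv}}_n^E\le2\,\overline{\mathrm{pv}}_n^W$ with probability tending to one. If $\beta=\infty$, then $\log\overline{\mathrm{pv}}_n^E/\log\overline{\mathrm{pv}}_n^W\to0$ in probability.*

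The EL test also loses in dense networks, for a different reason.

**Theorem 2.6.** *Let $p\in(0,1)$ and $\tau>0$ be fixed, and let $\gamma\ge2$. Suppose that, for each $u$, $\mathbb P(B_{ij}>u\mid Z)$ is bounded away from zero uniformly in $n,i,j,Z$. Then $\log\mathrm{pv}_n^E/\log\mathrm{pv}_n^W\to0$ in probability. The same holds for the two-sided tests.*

Here the EL statistic itself is of smaller order than $\mathcal T_n^2$. This is related to the irregular behavior of empirical likelihood for unbounded, misspecified moment functions [17].

Finally we repair the EL test in the sparse case. Call $\sigma$ a *triangle* if its three entries of $A$ are positive. A triangle is *overlapping* if it shares an edge with another triangle, and *solitary* otherwise. Define $\ell_n^\circ$ as $\ell_n$, but with the overlapping triangles omitted from the sum.

**Theorem 2.7.** *Assume (S) and fix $x>0$. For every sequence of null laws, $-\log\mathbb P(\ell_n^\circ\ge mx)\sim mx$. Moreover, $\mathbb P(\ell_n^\circ=\ell_n)\to1$ under both $H_0$ and $H_1$.*

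So the pruned test keeps the limiting null distribution and power of the EL test, and its chi-square exponent is correct throughout (S). Under (A), its efficiency relative to the WST test is asymptotic to $mx_*/\Phi_n(t_*)$. This is at least $x_*/J(t_*)>1$, and it tends to infinity when $D/\log n\to\infty$.

## 3. Example and discussion

Let $k_0=2$ and $w_i=1$, and let $B_{ij}$ be exponential with mean $1\pm\tau$. We may take $\gamma=1$ and $K=3$. Then
$$a=1,\qquad \mathbb EY=1+\tau^3,\qquad \mathbb EY^2=8\{(1+\tau^2)^3+8\tau^3\}.$$
As $\tau\to0$, a Taylor expansion gives $x_*=t_*^2/2+t_*^3\,\mathbb EY^3/\{3(\mathbb EY^2)^{3/2}\}+O(t_*^4)$, and $\mathbb EY^3\to216$. With (2), this yields
$$\frac{x_*}{J(t_*)}=1+\Big(\frac94-\frac{\sqrt2}6+o(1)\Big)\tau^3,\qquad \beta_*\sim\frac{2\cdot6^{1/3}}{\tau^2}.$$
For weak communities, the advantage of EL is small but holds over a wide range of degrees. This agrees qualitatively with the small differences in power reported in [21].

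Our results are asymptotic, and the factor $\log\log n$ grows slowly, so they do not predict the crossing point for a given $n$. We do not treat densities between (S) and fixed $p$, and we have not optimized the exponent in (S). The comparison is between triangle tests, and we make no claim of optimality among all tests.

## 4. Proof of main results

Unless stated otherwise, (S) holds and $\mathbb P$ is an arbitrary sequence of null laws. Error terms are deterministic and uniform over $\mathcal P_n$. Write
$$Y_\sigma=A_{ij}A_{jk}A_{ki},\qquad R_\sigma=T_\sigma-Y_\sigma,\qquad \mu=p^3\sum_\sigma w_i^2w_j^2w_k^2,\qquad M=D^3\log n.$$
Then $K^{-6}m\le\mu\le K^6m$ and $M/m\to\infty$.

Let $\mathcal S$ and $\mathcal O$ be the sets of solitary and overlapping triangles. Let $\mathcal C$ be the graph formed by the edges of the overlapping triangles. Let $\mathcal H$ be the sigma-field generated by $\mathcal C$ and the weights on its edges. The triangles of $\mathcal C$ are exactly those in $\mathcal O$, so $\mathcal O$ is $\mathcal H$-measurable.

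For a family $\mathcal F$ of triangles and $v>0$, put
$$\Lambda(\mathcal F,v)=\sup_{\lambda\ge0}\Big\{\sum_{\sigma\in\mathcal F}\log(1+\lambda Y_\sigma)-\lambda v\Big\}.$$
Differentiation shows that the supremum is attained at some $\lambda\le|\mathcal F|/v$.

We use two standard inequalities for independent variables. Harris's inequality [8] says that two decreasing functions are positively correlated. McDiarmid's inequality says that if each of $N$ arguments changes $f$ by at most $\delta$, then $\mathbb P(|f-\mathbb Ef|\ge u)\le2e^{-2u^2/(N\delta^2)}$.

We first state six lemmas. Their proofs are in subsection 4.7.

**Lemma 4.1.** *There are a deterministic $\mu'=\mu-o(m)$ and an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le e^{-M/2}$ such that, on $\mathcal G$, there are at most $3M^2$ triangles and:*

(a) $\sum_\sigma R_\sigma=-\mu+o(m)$ *and* $\sum_\sigma R_\sigma^2\le n^{-0.7}$;

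(b) $\sum_\sigma\log(1+\lambda T_\sigma)=\sum_\sigma\log(1+\lambda Y_\sigma)-\lambda\mu+o(m)$, *uniformly for bounded $\lambda\ge0$*;

(c) $\ell_n\le\Lambda(\mathcal S\cup\mathcal O,\mu')$ *and* $\ell_n^\circ\le\Lambda(\mathcal S,\mu')$.

*Under (A) the same conclusions hold with probability tending to one.*

**Lemma 4.2.** *Let $t>0$. Let $\rho$ be a measure on $[0,\infty)$ of mass at most $\nu(t)$, with $0<V=\int y^2d\rho<\infty$ and $\int y\,d\rho-v\ge t\sqrt V$. Then*
$$\sup_{\lambda\ge0}\Big\{\int\log(1+\lambda y)\,d\rho-\lambda v\Big\}\ge J(t).$$
*The inequality is strict if the mass is less than $\nu(t)$.*

**Lemma 4.3.** *Let $\mu'=\mu-o(m)$ be deterministic, and put $X=(\sum_{\mathcal S}Y_\sigma-\mu')^+/(\sum_{\mathcal S}Y_\sigma^2)^{1/2}$. For fixed $\nu>1$ and $x,t>0$,*
$$\mathbb P(|\mathcal S|\ge\nu m\mid\mathcal H)\le e^{-m(\nu\log\nu-\nu+1)},\tag{3}$$
$$\mathbb P(\Lambda(\mathcal S,\mu')\ge mx\mid\mathcal H)\le e^{-mx+o(m)},\tag{4}$$
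$$\mathbb P(X\ge t\sqrt m\mid\mathcal H)\le e^{-mJ(t)+o(m)}.\tag{5}$$

**Lemma 4.4.** *Under both $H_0$ and $H_1$, $\mathbb P(\mathcal O\ne\emptyset)\le n^{-1/10}$ for large $n$. Fix $\kappa,y,\lambda_0>0$ and put $\Gamma=\sum_{\mathcal O}\log(1+\lambda_0Y_\sigma)$. Under $H_0$,*
$$-\log\mathbb P(|\mathcal O|\ge\kappa m)\ge(1-o(1))\tfrac12\kappa^{2/3}D^2L.\tag{6}$$
*If also $m\ge\sqrt{\log n}$, then*
$$-\log\mathbb P(\Gamma\ge ym)\ge(1-o(1))\frac12\Big(\frac{\gamma y}{3\log\log n}\Big)^{2/3}D^2L.\tag{7}$$

**Lemma 4.5.** *Let $Q$ be a set of $s=O(D)$ nodes, possibly empty. Let $\mathcal F$ be a family of $O(m)$ node-disjoint triples outside $Q$. The probability that the graph $\xi$ contains the clique on $Q$, the triangles in $\mathcal F$, and no other triangle is at least $(1-o(1))p^{\binom s2+3|\mathcal F|}e^{-m}$.*

**Lemma 4.6.** *For each $t>0$ there is $c>0$ such that $\mathbb P(\mathcal T_n\le-t\sqrt m)\le e^{-cm}$ for large $n$.*

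We also use a continuity property. By (2), $J(t)/t^2$ extends to a continuous positive function on $[0,\infty)$. Rescaling $\kappa$ therefore shows that
$$\Phi_n(ut)/\Phi_n(t)\to1,\qquad \Psi_n(ux)/\Psi_n(x)\to1\qquad\text{as }u\to1,\text{ uniformly in }n.\tag{8}$$

### 4.1. Proof of Theorem 2.2

**Step 1: upper bound on the probability.** By passing to subsequences, we may treat two cases separately.

If $m<\sqrt{\log n}$, then $\Psi_n(x)=mx$ eventually, and $n^{-1/10}\le e^{-2mx}$. The bound follows from Lemma 4.1(c), Lemma 4.4 and (4).

Now let $m\ge\sqrt{\log n}$, and choose a large constant $\nu$. By (3) and (6), outside an event of probability at most $e^{-2\Psi_n(x)}$, the event $\mathcal G$ holds, $|\mathcal S|<\nu m$ and $|\mathcal O|<m$. The maximizer in $\Lambda(\mathcal S\cup\mathcal O,\mu')$ is then at most a constant $\lambda_0$. Hence
$$\ell_n\le\Lambda(\mathcal S,\mu')+\Gamma.$$
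Fix an integer $q$. If the right side is at least $mx$, then for some $j\in\{0,\dots,q-1\}$,
$$\Gamma\ge\frac jq\,mx\qquad\text{and}\qquad\Lambda(\mathcal S,\mu')\ge\frac{q-1-j}q\,mx.$$
Since $\Gamma$ is $\mathcal H$-measurable, the bounds (4) and (7) can be multiplied. Minus the logarithm of the probability of this event is at least
$$(1-o(1))\Big\{\frac{q-1-j}q+\Big(\frac jq\Big)^{2/3}\Big\}\Psi_n(x)\ge(1-o(1))\Big(1-\frac1q\Big)\Psi_n(x).$$
Sum over $j$ and let $q\to\infty$.

**Step 2: disjoint triangles.** Let $\Pi$ be the law of a Poisson process of marked triples $(\sigma,y)$ whose intensity $\rho_n$ over $\sigma$ is $p^3$ times the law of $B_{ij}B_{jk}B_{ki}$. Then $\rho_n$ has mass $m$ and $\int y\,d\rho_n=\mu$.

Under $\Pi$, a given family $\mathcal F$ of distinct triples has probability $p^{3|\mathcal F|}e^{-m}$. If $\mathcal F$ is node-disjoint, its marks have the same joint law as in the network. So let $\mathcal E$ be any set of node-disjoint marked configurations of size $O(m)$. By Lemma 4.5, the marked triangles of $\xi$ belong to $\mathcal E$ with probability at least $(1-o(1))\Pi(\mathcal E)$.

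Put $\phi(u)=(1+u)\log(1+u)-u$. Fix $\epsilon>0$, and choose $\lambda>0$ with $\int\phi(\lambda y)\,d\rho_n=m(x+2\epsilon)$. Jensen's inequality gives $\lambda=O(1)$. Let $\Pi'$ have intensity $(1+\lambda y)\rho_n$. Then
$$\frac{d\Pi'}{d\Pi}=e^F,\qquad F=\sum\log(1+\lambda y)-\lambda\mu,$$
where the sum is over the points of the process.

Under $\Pi'$, $F$ has mean $m(x+2\epsilon)$ and variance $O(m)$. The expected number of points is $O(m)$, and the expected number of intersecting pairs is $O(D^6/n)=o(1)$. Let $\mathcal E$ consist of the node-disjoint configurations of size at most $Cm$ with $|F/m-x-2\epsilon|\le\epsilon$. For large $C$ we have $\Pi'(\mathcal E)\to1$, so
$$\Pi(\mathcal E)\ge(1-o(1))e^{-m(x+3\epsilon)}.$$
On $\mathcal E\cap\mathcal G$, Lemma 4.1(b) gives $\ell_n=\ell_n^\circ\ge mx$. Since $\mathbb P(\mathcal G^c)$ is negligible,
$$\mathbb P(\ell_n=\ell_n^\circ\ge mx)\ge e^{-mx-o(m)}.\tag{9}$$

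**Step 3: a heavy clique.** It remains to consider the case where the second term of $\Psi_n(x)$ is the minimum. Assume (1), and put
$$s=\Big\lceil\Big(\frac{2\gamma(x+\epsilon)m}{\log\log n}\Big)^{1/3}\Big\rceil\to\infty,\qquad u=\Big(\frac{\log n}{\log\log n}\Big)^{1/\gamma}.$$
All pairs among the first $s$ nodes have $A_{ij}\ge u$ with probability at least
$$(pe^{-Cu^\gamma})^{\binom s2}=\exp\{-(1+o(1))s^2L/2\}.$$
This is $e^{-O(m)}$, so we may intersect with $\mathcal G$. With $\lambda=\epsilon/(2K^6)$, Lemma 4.1(b) gives
$$\ell_n\ge\binom s3\log(\lambda u^3)-\frac{\epsilon m}2-o(m)\ge mx.$$
Letting $\epsilon\to0$ gives the matching lower bound.

Finally, $\mathcal P_n$ contains laws satisfying (1). For example, let $B_{ij}=1$ with probability close to one, and otherwise let it have survival function $e^{-2(u/K)^\gamma}$. ∎

### 4.2. Proof of Theorem 2.3

**Step 1: upper bound on the probability.** On $\mathcal G$, Lemma 4.1(a) gives
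$$\sum_\sigma T_\sigma=\sum_\sigma Y_\sigma-\mu+o(m),\qquad \Big(\sum_\sigma T_\sigma^2\Big)^{1/2}=\Big(\sum_\sigma Y_\sigma^2\Big)^{1/2}+O(n^{-1/3}).\tag{10}$$
So for some deterministic $\mu'=\mu-o(m)$, the event $\mathcal T_n\ge t\sqrt m$ implies
$$\sum_\sigma Y_\sigma-\mu'\ge t\sqrt m\Big(\sum_\sigma Y_\sigma^2\Big)^{1/2}.$$
In particular $\sum_\sigma Y_\sigma^2>0$. Two applications of the Cauchy–Schwarz inequality give
$$\sum_\sigma Y_\sigma-\mu'\le X\Big(\sum_{\mathcal S}Y_\sigma^2\Big)^{1/2}+|\mathcal O|^{1/2}\Big(\sum_{\mathcal O}Y_\sigma^2\Big)^{1/2}\le(X^2+|\mathcal O|)^{1/2}\Big(\sum_\sigma Y_\sigma^2\Big)^{1/2}.$$
Hence $X^2+|\mathcal O|\ge t^2m$. The weights of the overlapping triangles no longer appear.

For fixed $q$, some $j\in\{0,\dots,q-1\}$ satisfies $|\mathcal O|\ge jt^2m/q$ and $X^2\ge(q-1-j)t^2m/q$. Multiplying (5) and (6), we get
$$\alpha_n^W(t)\le q\exp\big\{-(1-o(1))\Phi_n\big(t\sqrt{1-1/q}\big)\big\}+e^{-M/2}.$$
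Let $q\to\infty$ and use (8).

**Step 2: lower bound.** Pass to a subsequence along which a minimizer in $\Phi_n(t)$ converges to some $\kappa$. Put $r=\sqrt{t^2-\kappa}$ and $\nu=\nu(r)$. Each of the two terms at $\kappa$ is either zero or asymptotic to the corresponding term at the minimizer. So
$$mJ(r)+\tfrac12\kappa^{2/3}D^2L\le(1+o(1))\Phi_n(t).$$

Fix $y>0$. Let $B_{ij}=y^{1/3}$ with probability $1/\log n$, and $B_{ij}=1$ otherwise. This law belongs to $\mathcal P_n$ for large $n$, and $\mu\sim m$.

Put $s=\lceil\kappa^{1/3}D\rceil$ and $N=\lceil\nu m\rceil$, and fix a set $Q$ of $s$ nodes. Since $N^2=o(n)$, there are $(1+o(1))\binom n3^N/N!$ families of $N$ node-disjoint triples outside $Q$. The corresponding events in Lemma 4.5 are disjoint. By Stirling's formula, their union has probability at least
$$(1-o(1))\,p^{\binom s2}\frac{e^{-m}m^N}{N!}=\exp\Big\{-\binom s2L-mJ(r)-O(\log m)\Big\}.$$
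Given $\xi$, all weights in $Q$ equal $y^{1/3}$ with probability $(\log n)^{-\binom s2}$. Independently, with probability tending to one, all but $o(m)$ of the $N$ triangles have unit weights. The combined event has probability at least $\exp\{-(1+o(1))\Phi_n(t)\}$, and so does its intersection with $\mathcal G$. On that intersection, (10) gives
$$\frac{\mathcal T_n}{\sqrt m}\to\frac{\nu-1+\kappa y}{\sqrt{\nu+\kappa y^2}}.$$
If $r>0$, the limit equals $t$ at $y=\nu/(\nu-1)$. If $r=0$, it tends to $t$ as $y\to\infty$. Thus $\alpha_n^W(t')\ge\exp\{-(1+o(1))\Phi_n(t)\}$ for every $t'<t$. Now (8) completes the proof. ∎

### 4.3. Proof of Theorem 2.4

Put $g_{ij}=k_0I[Z_i=Z_j]-1$. Then $\mathbb Eg_{12}=\mathbb Eg_{12}g_{23}=0$ and $\mathbb Eg_{12}g_{23}g_{31}=k_0-1$. Hence $\mathbb E\sum_\sigma Y_\sigma=\{1+(k_0-1)\tau^3\}\mu$. The tail condition implies that all moments converge in (A), so $\mu/m\to a$.

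Let $f(y)$ be $y$, $y^2$ or $\log(1+\lambda y)$. Node-disjoint triples are independent, so
$$\operatorname{Var}\sum_\sigma f(Y_\sigma)=O(n^5p^6+n^4p^5+n^3p^3)=o(m^2).$$
Thus $m^{-1}\sum_\sigma f(Y_\sigma)\to\mathbb Ef(Y)$ in probability. By (10), $\mathcal T_n/\sqrt m\to t_*$.

The same variance bound shows that there are at most $2m$ triangles with probability tending to one. So only bounded $\lambda$ matter in Lemma 4.1(c). Pointwise convergence of the increasing continuous functions $\lambda\mapsto m^{-1}\sum_\sigma\log(1+\lambda Y_\sigma)$ to a continuous limit is uniform on bounded sets. Lemma 4.1(b) and (c) therefore give $\ell_n/m\to x_*$.

The law of $Y$ has mass $1<\nu(t_*)$, so Lemma 4.2 gives $x_*>J(t_*)$. By Theorems 2.2 and 2.3, monotonicity of the sizes, and (8),
$$-\log\mathrm{pv}_n^E\sim\Psi_n(x_*),\qquad -\log\mathrm{pv}_n^W\sim\Phi_n(t_*)$$
in probability. If $\beta<\infty$, then $L\sim\log n$, $\Phi_n(t_*)\sim mJ(t_*)$, and
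$$\Psi_n(x_*)/m\to\min\{x_*,(3\gamma^2x_*^2)^{1/3}/\beta\}.$$
If $\beta=\infty$, then $\Psi_n(x_*)$ is both $o(m)$ and $o(D^2L)$, so it is $o(\Phi_n(t_*))$. ∎

### 4.4. Proof of Theorem 2.5

Under (A), the one-sided and two-sided statistics agree with probability tending to one.

If $\beta=\infty$, then $\bar\alpha_n^E\ge\alpha_n^E$, and Lemma 4.6 gives $\bar\alpha_n^W(t)\le\alpha_n^W(t)+e^{-cm}$. The claim follows as in subsection 4.3.

Let $\beta<\beta_*$. We first show that, for $t^2<2x$ and large $n$,
$$\bar\alpha_n^E(x)\le\alpha_n^E(x)+\bar\alpha_n^W(t)+e^{-M/2}.\tag{11}$$
Suppose $\mathcal G$ holds, $\sum_\sigma T_\sigma<0$ and $-\log\mathcal R_n\ge mx$. Put $V=\sum_\sigma T_\sigma^2$ and $V_+=\sum_\sigma(T_\sigma^+)^2$. Since $Y_\sigma\ge0$, we have $V-V_+\le\sum_\sigma R_\sigma^2\le n^{-0.7}$. The inequality $\log(1-u)\le-u-(u^+)^2/2$ gives
$$-\log\mathcal R_n\le\Big(\sum_\sigma T_\sigma\Big)^2\Big/(2V_+).$$
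If $V\ge n^{-1/2}$, it follows that $\mathcal T_n^2\ge(2-o(1))mx$.

If $V<n^{-1/2}$, then $\sum_\sigma Y_\sigma\le(3M^2\sum_\sigma Y_\sigma^2)^{1/2}=o(1)$. Hence $\sum_\sigma T_\sigma\sim-\mu$ and $\mathcal T_n^2\ge cm^2\sqrt n$. In both cases $|\mathcal T_n|\ge t\sqrt m$, which proves (11).

Since $x_*>J(t_*)>t_*^2/2$ and $\beta<\beta_*$, we can choose $x<x_*$ and $t>t_*$ with $t^2<2x$ and $\alpha_n^E(x)=o(\alpha_n^W(t))$. With probability tending to one,
$$\overline{\mathrm{pv}}_n^E\le\bar\alpha_n^E(x)\le2\bar\alpha_n^W(t)\le2\,\overline{\mathrm{pv}}_n^W.\qquad∎$$

### 4.5. Proof of Theorem 2.6

Here $m=\Theta(n^3)$, and the entries of $A$ are uniformly sub-Gaussian.

**Step 1: the WST statistic under $H_0$.** By [19, Corollary 4.4.8], the operator norm satisfies $\|A-\mathbb EA\|\le C(\sqrt n+u)$ with probability at least $1-4e^{-u^2}$. Fix a small $\epsilon>0$. Outside an event of probability $e^{-c(\epsilon)n^2}$, we have:

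- $\|A-pww^\top\|\le\epsilon n$;
- $\|A\|_F\le Cn$, by Markov's inequality for $\exp(\sum_{i<j}A_{ij}^2/K^2)$;
- at least $\frac12(1-p)^3\binom n3$ triples contain no edge, by McDiarmid's inequality.

Since $b=A\mathbf 1/(\mathbf 1^\top A\mathbf 1)^{1/2}$, the first bound gives $\|b-\sqrt p\,w\|\le C\epsilon\sqrt n$. Let $\bar A$ be $A-bb^\top$ with its diagonal set to zero. Then $\|\bar A\|\le C\epsilon n$ and $\|\bar A\|_F\le Cn$, so
$$6\Big|\sum_\sigma T_\sigma\Big|=|\operatorname{tr}\bar A^3|\le C\epsilon n^3.$$
All but $C\epsilon^2n$ nodes have $b_i\ge\sqrt p/(2K)$. The triples without edges therefore give $\sum_\sigma T_\sigma^2\ge cn^3$. Thus $|\mathcal T_n|\le C\epsilon\sqrt m$, and $\bar\alpha_n^W(t)\le e^{-c(t)n^2}$ for every $t>0$.

**Step 2: both statistics under $H_1$.** Concentration of the degrees gives $\max_i|b_i-\sqrt p\,w_i|\to0$ in probability. Replacing $b_ib_j$ by $pw_iw_j$ changes $\sum_\sigma T_\sigma$ and $\sum_\sigma T_\sigma^2$ by $o_P(n^3)$. Chebyshev's inequality then gives, with probability tending to one,
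$$\sum_\sigma T_\sigma=(1+o(1))(k_0-1)\tau^3\mu,\qquad\sum_\sigma T_\sigma^2\le Cn^3.$$
So $\mathcal T_n\ge c\sqrt m$, and both WST p-values are at most $e^{-cn^2}$.

Fix $u$. Among $\lfloor n/3\rfloor$ node-disjoint triples, with probability tending to one, some triple has two weights above $u$ and its third edge absent. Hence $\min_\sigma T_\sigma\to-\infty$ in probability. Only $\lambda<1/|\min_\sigma T_\sigma|$ can contribute to $\ell_n$, and $\log(1+v)\le v$. Therefore $\ell_n=o_P(m)$.

**Step 3: the EL statistic under $H_0$.** Take the null law with $B_{ij}=1$. Let $\mathbb P'$ be the unweighted two-community model with edge probabilities $p(1\pm\epsilon)$. Then $d\mathbb P'/d\mathbb P\le e^{C\epsilon n^2}$.

Under $\mathbb P'$, the calculation in Step 2 gives $\sum_\sigma T_\sigma\sim\epsilon^3m$ and $\max_\sigma|T_\sigma|\le1$, with probability tending to one. Take $\lambda=\epsilon^3p^3/2$ and use $\log(1+v)\ge v-v^2$ for $|v|\le1/2$. This gives $\ell_n\ge\epsilon^6p^3m/5$. Hence
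$$\alpha_n^E(\epsilon^6p^3/5)\ge(1-o(1))e^{-C\epsilon n^2}.$$
Since $\epsilon$ is arbitrary and $\ell_n=o_P(m)$ under $H_1$, both EL p-values are $e^{-o_P(n^2)}$. ∎

### 4.6. Proof of Theorem 2.7

The upper bound on the probability follows from Lemma 4.1(c) and (4). The lower bound is (9). The last assertion follows from Lemma 4.4. ∎

### 4.7. Proof of lemmas

#### 4.7.1. Proof of Lemma 4.1

Put $H=KM^{1+1/\gamma}$. By (S), $D\le n^{0.01}$ and $M\le H\le n^{0.031}$ for large $n$. Call a node *tame* if it has at most $M$ neighbors and all its weights are at most $KM^{1/\gamma}$. A tame node has $d_i\le H$. The probability that some node is not tame is at most
$$n(eD/M)^M+3n^2e^{-M}\le4n^2e^{-M}.$$

If all nodes are tame and there are more than $3M^2$ triangles, a greedy choice gives $j=\lceil M\rceil$ edge-disjoint triangles. The probability of such a family is at most $m^j/j!\le e^{-M}$.

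For $h=1,2,3,4$, let
$$W_h=\sum A_{i_0i_1}\cdots A_{i_{h-1}i_h},$$
where for $h=4$ we require $i_1\ne i_3$. A walk with $v\le h$ distinct nodes has at least $v-1$ distinct edges, so all such walks contribute $O(nD^{h-1})$ to the mean. With $S_1=\sum_iw_i$ and $S_2=\sum_iw_i^2$, we obtain
$$\mathbb EW_h\sim p^hS_1^2S_2^{h-1}=\Theta(nD^h).\tag{12}$$

To prove concentration, replace by zero every row $(A_{ij})_{j>i}$ with more than $M$ nonzero entries. In the resulting network, let $\widetilde W_h$ be the part of the walk sum that uses only tame nodes. Changing one row affects the edges at no more than $2M+1$ nodes. The tame walks through one node have total weight at most $5H^4$. So one row changes $\widetilde W_h$ by at most $15H^5\le n^{0.16}$, and McDiarmid's inequality gives
$$\mathbb P(|\widetilde W_h-\mathbb E\widetilde W_h|>n^{3/4})\le2e^{-2n^{0.18}}.$$
We have $0\le\widetilde W_h\le W_h$, with equality when all nodes are tame. Since $\mathbb EW_h^2=O(n^{10})$, the Cauchy–Schwarz inequality gives $\mathbb EW_h-\mathbb E\widetilde W_h=o(1)$.

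Let $\mathcal G$ be the event that all nodes are tame, there are at most $3M^2$ triangles, and $|W_h-\mathbb EW_h|\le2n^{3/4}$ for $h\le4$. Then $\mathbb P(\mathcal G^c)\le e^{-M/2}$ for large $n$.

Expanding $T_\sigma$ gives
$$6\sum_\sigma R_\sigma=-3Q_1+3Q_2-Q_3,\qquad 6\sum_\sigma|R_\sigma|\le3Q_1+3Q_2+Q_3.$$
Here $Q_1,Q_2,Q_3$ are the sums of $A_{ij}A_{jk}b_ib_k$, $A_{ij}b_ib_jb_k^2$ and $b_i^2b_j^2b_k^2$ over ordered triples of distinct nodes. On $\mathcal G$,
$$Q_1=\frac{W_4}{W_1},\qquad Q_2=\frac{W_3(W_2-O(H^2))}{W_1^2},\qquad Q_3=\frac{(W_2-O(H^2))^3}{W_1^3}.$$
By (12), each is asymptotic to $(pS_2)^3\sim6\mu$. Also $b_ib_j\le H^2/n$, so $\max_\sigma|R_\sigma|\le7H^4/n\le n^{-0.8}$. This proves (a).

For (b) and (c), write
$$\log(1+\lambda T_\sigma)=\log(1+\lambda Y_\sigma)+\log\Big(1+\frac{\lambda R_\sigma}{1+\lambda Y_\sigma}\Big).$$
For every $\lambda\ge0$, the last term is at most $\lambda R_\sigma+\lambda|R_\sigma|I[Y_\sigma>0]$. For bounded $\lambda$, it equals $\lambda R_\sigma+O(|R_\sigma|I[Y_\sigma>0]+R_\sigma^2)$. The sum of $|R_\sigma|$ over all triangles is at most $3M^2n^{-0.8}=o(1)$. Summing proves (b) and both parts of (c).

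Under (A), condition on $Z$. Only (12) needs checking. With probability tending to one,
$$\Big|\sum_jw_j^r(k_0I[Z_j=z]-1)\Big|\le n^{2/3}$$
for $r=1,2$ and every label $z$. On this event, summing over $i_0,i_1,\dots$ in turn gives (12) for the conditional mean. ∎

#### 4.7.2. Proof of Lemma 4.2

Add mass at zero so that $\rho$ has mass $\nu=\nu(t)$. The function $g(u)=\sqrt u-\log(1+\sqrt u)$ is strictly concave, since $g'(u)=1/(2+2\sqrt u)$. Take $\lambda=(\nu-1)\sqrt{\nu/V}$. Jensen's inequality gives
$$\int\log(1+\lambda y)\,d\rho-\lambda v\ge\lambda t\sqrt V-\int g(\lambda^2y^2)\,d\rho\ge(\nu-1)^2-\nu g\big((\nu-1)^2\big)=J(t).$$
If positive mass was added, then $y$ is not constant under $\rho$, and Jensen's inequality is strict. ∎

#### 4.7.3. Proof of Lemma 4.3

Call two triangles with a common edge a *diamond*. Then $\mathcal C$ is the union of all diamonds in the network. For a possible value $C_0$, the event $\mathcal C=C_0$ says that all edges of $C_0$ are present and that no diamond with an edge outside $C_0$ is present.

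Given the first condition, the second is a decreasing event in the entries outside $C_0$. By Harris's inequality, on $\{\mathcal C=C_0\}$ we have $\mathbb E[f\mid\mathcal H]\le\mathbb Ef$ for every increasing $f\ge0$ of those entries.

Solitary triangles are edge-disjoint and use no edge of $C_0$. Therefore, for $\lambda\ge0$,
$$\prod_{\mathcal S}(1+\lambda Y_\sigma)\le\sum_{\mathcal F}\prod_{\sigma\in\mathcal F}\lambda Y_\sigma,$$
where $\mathcal F$ ranges over all edge-disjoint families of triples with no pair in $C_0$. The factors in each product are independent, so
$$\mathbb E\Big[\prod_{\mathcal S}(1+\lambda Y_\sigma)\,\Big|\,\mathcal H\Big]\le\prod_\sigma(1+\lambda\mathbb EY_\sigma)\le e^{\lambda\mu}.\tag{13}$$
This is a weighted form of the Erdős–Tetali disjointness bound [4]. Replacing $Y_\sigma$ by $I[Y_\sigma>0]$ gives $\mathbb E[(1+\lambda)^{|\mathcal S|}\mid\mathcal H]\le e^{\lambda m}$. With $\lambda=\nu-1$, this proves (3).

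For (4), we discretize $\lambda$, a familiar device for such products [9, 20]. Choose $\nu$ so that the exponent in (3) exceeds $mx$. If $|\mathcal S|<\nu m$, the maximizer in $\Lambda(\mathcal S,\mu')$ is bounded. Replacing $\mu'$ by $\mu$ costs $o(m)$, and rounding $\lambda$ up to a multiple of $1/\mu$ costs at most one. Markov's inequality and (13), applied at the $O(m)$ grid points, give (4).

Finally, suppose $X\ge t\sqrt m$ and $|\mathcal S|<\nu(t)m$. Lemma 4.2, with $\rho=m^{-1}\sum_{\mathcal S}\delta_{Y_\sigma}$ and $v=\mu'/m$, gives $\Lambda(\mathcal S,\mu')\ge mJ(t)$. Thus (5) follows from (3) and (4). ∎

#### 4.7.4. Proof of Lemma 4.4

The unweighted part of this proof follows the dense-subgraph argument of [5]; see also [3, 7].

Build $\mathcal C$ one diamond at a time. A diamond that adds $1,2,3,4$ nodes adds at least $2,4,5,5$ edges, respectively. So if $\mathcal C$ has at least $h$ edges, then $\xi$ contains a subgraph with $q\in[h,h+5)$ edges and at most $4q/5$ nodes. For integers $1\le h\le n^{0.03}$ and large $n$, this has probability at most
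$$\sum_{h\le q<h+5}q\,(n^{4/5}q^2p)^q\le n^{-h/10}.\tag{14}$$
Taking $h=1$ proves the first assertion.

Let $s\to\infty$ with $s=O(D)$. We show that, outside an event of probability $\exp\{-(1-o(1))s^2L/2\}$,
$$|\mathcal O|\le\frac{s^3}6\qquad\text{and}\qquad\Gamma\le\frac{s^3}{2\gamma}\log\log n+O(s^3).\tag{15}$$
Then (6) follows with $s^3=6(1-\epsilon)\kappa m$, and (7) follows with $s^3=2\gamma(1-\epsilon)ym/\log\log n$, on letting $\epsilon\to0$.

By (14), we may assume that $\mathcal C$ has at most $10s^2$ edges, at a cost of $n^{-s^2}$. Fix $\epsilon>0$, and let $U$ be the set of nodes of degree greater than $\epsilon s$ in $\mathcal C$. Then $|U|\le20s/\epsilon$. The number of triangles of $\mathcal C$ not contained in $U$ is at most
$$\frac12\sum_{v\notin U}\deg(v)^2\le10\epsilon s^3.$$
A graph with $q$ edges has at most $(2q)^{3/2}/6$ triangles. So if $|\mathcal O|>s^3/6$, then $U$ spans at least $(1-60\epsilon)^{2/3}s^2/2$ edges. There are $n^{O(s/\epsilon)}2^{O(s^2/\epsilon^2)}=e^{o(s^2L)}$ choices of $U$ and of a graph on it. A union bound, followed by $\epsilon\to0$, proves the first part of (15).

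For the second part, condition on the set of positive entries of $A$. These entries are independent, and they satisfy $\mathbb Ee^{(A_e/K)^\gamma}\le C$, because $\mathbb P(B_e>0)\ge(\mathbb EB_e)^2/\mathbb EB_e^2\ge c$. Markov's inequality gives
$$\sum_{e\in\mathcal C}(A_e/K)^\gamma\le2s^2\log n,$$
except with probability $C^{10s^2}n^{-2s^2}\le n^{-s^2}$.

Put $f_e=\log^+\{A_e/(\log n)^{1/\gamma}\}$. Since $(\log^+u)^2\le Cu^\gamma$, we have $\sum_{e\in\mathcal C}f_e^2=O(s^2)$. Let $n_e$ be the number of triangles of $\mathcal C$ containing $e$. If $G$ is the adjacency matrix of $\mathcal C$, then
$$\sum_en_e^2\le\operatorname{tr}G^4\le(\operatorname{tr}G^2)^2\le400s^4.$$
Consequently,
$$\Gamma\le|\mathcal O|\Big\{\log(1+\lambda_0)+\frac3\gamma\log\log n\Big\}+\sum_ef_en_e\le\frac{s^3}{2\gamma}\log\log n+O(s^3),$$
by the Cauchy–Schwarz inequality. ∎

#### 4.7.5. Proof of Lemma 4.5

Condition on the presence of the $\binom s2+3|\mathcal F|=O(D^3)$ prescribed edges. They form node-disjoint cliques. So every other triple contains at most one prescribed edge, and $O(nD^3)$ triples contain one. By Harris's inequality, no further triangle appears with probability at least
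$$(1-p^3)^{\binom n3}(1-p^2)^{O(nD^3)}=(1-o(1))e^{-m},$$
since $mp^3+D^5/n\to0$. ∎

#### 4.7.6. Proof of Lemma 4.6

We adapt the proof of Janson's inequality [10, 11]. Let $f_\sigma=Y_\sigma^r$ with $r\in\{1,2\}$, and let $F=\sum_\sigma f_\sigma$. Let $F_\sigma$ be the part of $F$ coming from triples that share a pair with $\sigma$, including $\sigma$ itself. Then $\sum_\sigma\mathbb Ef_\sigma F_\sigma=O(m+n^4p^5)=O(m)$.

Condition on the three entries of $\sigma$ and apply Harris's inequality. For $\lambda\ge0$, this gives
$$\mathbb E[f_\sigma e^{-\lambda F}]\ge\mathbb E[f_\sigma e^{-\lambda F_\sigma}]\,\mathbb Ee^{-\lambda(F-F_\sigma)}\ge(\mathbb Ef_\sigma-\lambda\mathbb Ef_\sigma F_\sigma)\,\mathbb Ee^{-\lambda F}.$$
Summing over $\sigma$ and integrating in $\lambda$, we get $\log\mathbb Ee^{-\lambda F}\le-\lambda\mathbb EF+C\lambda^2m$. Hence $\mathbb P(F\le\mathbb EF-\epsilon m)\le e^{-c\epsilon^2m}$.

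Outside an event of probability $e^{-c(\epsilon)m}$, we therefore have $\sum_\sigma Y_\sigma\ge\mu-\epsilon m$ and $\sum_\sigma Y_\sigma^2\ge K^{-12}m/2$. On $\mathcal G$, (10) then gives $\mathcal T_n\ge-C\epsilon\sqrt m$. Choose $\epsilon<t/C$. ∎
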